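# Counting Breakpoints: Finite Convergence of Adaptive Piecewise Linear Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Planning models with economies of scale require the minimization of a separable concave cost over a mixed-integer linear set. Brun and Sun (2024) show that an adaptive piecewise linear approximation algorithm solves such problems in finitely many iterations, provided that each subproblem returns an extreme point. We give a proof of their theorem that needs no auxiliary lemma: every unsuccessful iteration creates a new breakpoint, and only finitely many breakpoints are possible. This count yields a sharp iteration bound that can be exponentially smaller than the original one. With a second short argument, we show that the theorem remains true without the extreme point assumption.

## 1 Introduction

Large facilities usually cost less per unit of capacity than small ones, so capacity planning leads naturally to concave minimization. A common solution strategy replaces each cost curve by a piecewise linear interpolant, solves the resulting mixed-integer linear program (MILP), and refines the interpolants at the solution. Brun and Sun (2024) apply this strategy, under the name aPWL, to the planning of battery recycling facilities. Their main theoretical result (their Theorem 3) is that aPWL stops at a global optimum after finitely many iterations.

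Their proof waits for an iterate to repeat. It must therefore show that the approximation stays exact at an old iterate, even in coordinates where no breakpoint was placed. This requires monotonicity of the interpolants under refinement, which they derive from concavity of the interpolants. Both steps become unnecessary if one counts breakpoints instead of iterates. We make two contributions.

1. **Simplification:**
   - We prove the theorem of Brun and Sun in full. The only facts we use about an interpolant are that it meets the cost function at the breakpoints and lies below it elsewhere.
   - We bound the number of iterations by the number of distinct vertex *coordinates*, plus one. This bound is attained.
2. **Extension:**
   - We prove finite convergence when the subproblem solver returns an arbitrary optimal solution.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents the algorithm and our results, and Section 5 concludes. Complete proofs appear in the appendix.

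## 2 Literature Review

### 2.1 Finite Algorithms for Separable Concave Programs

Falk and Soland (1969) introduce rectangular branch and bound for separable nonconvex programs. Soland (1974) and Shectman and Sahinidis (1998) give finite variants for concave costs over polyhedra. The principle that splitting at vertex coordinates permits only finitely many splits belongs to this literature, notably to Soland's method. Our first proof applies that principle to aPWL.

Our second proof draws on two other classical ideas. A concave function that attains its minimum in the relative interior of a convex set is constant on that set (Rockafellar 1970, Theorem 32.1); we prove the case we need as Lemma 1. Outer approximation for convex mixed-integer programs terminates because integer assignments cannot recur (Duran and Grossmann 1986). We argue similarly, but record the support of an iterate together with its integer assignment.

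### 2.2 Adaptive Piecewise Linear Approximation

Refinement at the incumbent solution appears in D'Ambrosio et al. (2009) and You and Grossmann (2011). Azzam et al. (2014) prove convergence in the limit for a dispatch problem, using monotonicity of the approximations and their exactness at earlier iterates. They also record the standard optimality certificate that we use in (A.1). Sinha et al. (2022) treat nonseparable concave costs and show that a solution returned in two consecutive iterations is optimal.

The closest work is that of Brun and Sun (2024), from whom we take the problem, the algorithm, and the finite convergence statement. We know of no other proof of that statement, and of no earlier version without the extreme point assumption.

## 3 Separable Concave Minimization Model

Write $z=(y,x)\in\mathbb R^n\times\mathbb R^m$. We study

$$
\min_{z\in\mathcal X}\quad F(z):=\sum_{i=1}^n f_i(y_i)+c^Tx, \tag{SCP}
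$$

where

$$
\mathcal X=\{(y,x)\ge 0\ :\ Ay+Bx=b,\ \ y_1,\dots,y_{n_{\mathrm I}}\in\mathbb Z\}.
$$

Throughout, $\mathcal X$ is nonempty and bounded, the finite bounds $\ell\le y\le u$ hold on $\mathcal X$, and each $f_i:[\ell_i,u_i]\to\mathbb R$ is concave. Jumps at the endpoints, such as fixed charges, are allowed. The problem of Brun and Sun takes this form after stacking its scenario variables and constraints. We do not need their recourse hypothesis.

A *slice* of $\mathcal X$ is a nonempty polytope obtained by fixing the integer variables. A *vertex* is an extreme point of a slice. We denote by $V_i$ the set of values that $y_i$ takes at the vertices.

## 4 Algorithmic Analysis

### 4.1 Adaptive Piecewise Linear Approximation Algorithm

At iteration $s$, each variable $y_i$ has a finite set of breakpoints $K_i^s\subseteq[\ell_i,u_i]$ containing both endpoints. Let $f_i^s$ equal $f_i$ on $K_i^s$ and be affine on each closed interval between consecutive breakpoints. The subproblem is

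$$
\min_{z\in\mathcal X}\quad F^s(z):=\sum_{i=1}^n f_i^s(y_i)+c^Tx. \tag{SP}
$$

It has an optimal solution because $F^s$ is continuous and $\mathcal X$ is compact.

> **Algorithm 1** (aPWL)
>
> 1. Start with $s=1$ and $K_i^1=\{\ell_i,u_i\}$ for all $i$.
> 2. Form the interpolants $f_i^s$.
> 3. Find an optimal solution $z^s=(y^s,x^s)$ of (SP).
> 4. If $f_i^s(y_i^s)\ge f_i(y_i^s)$ for every $i$, return $z^s$.
> 5. Set $K_i^{s+1}=K_i^s\cup\{y_i^s\}$ for each $i$ that fails this test, and $K_i^{s+1}=K_i^s$ for the others.
> 6. Increase $s$ by one and return to step 2.

### 4.2 Finite Convergence

Brun and Sun prove their theorem under the following condition on the solver, which is their Assumption 2.

**Assumption 1.** *Every iterate $z^s$ is a vertex.*

A coordinate can fail the test in step 4 only at a value that is not yet a breakpoint. Under Assumption 1, that value comes from the finite list $V_i$, so the possible failures eventually run out.

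**Theorem 1.** *Under Assumption 1, Algorithm 1 returns a global optimum of (SCP) after finitely many iterations. Their number is at most*

$$
1+\sum_{i=1}^n\bigl|V_i\setminus\{\ell_i,u_i\}\bigr|. \tag{1}
$$

Table 1 compares the ingredients of our proof with those of the original.

| Ingredient | Brun and Sun | Theorem 1 |
|---|:-:|:-:|
| There are finitely many vertices | used | used |
| Interpolants meet $f_i$ at breakpoints and lie below it | used | used |
| Interpolants are concave | used | not used |
| Refinement never lowers an interpolant | used | not used |
| Approximations remain exact at old iterates | used | not used |

*Table 1: Ingredients of the two finite convergence proofs.*

If $\ell$, $u$, and the vertices are integral, then (1) is at most $1+\sum_i(u_i-\ell_i)$. This covers, for example, concave-cost network flows with integral supplies and capacities. The original proof instead bounds the number of iterations by one plus the number of distinct vectors $y$ among the vertices. That bound can be smaller than (1), and we recover it in Section A.2. It can also be exponentially larger.

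**Example.** Let $n$ be odd, $n_{\mathrm I}=0$, $c=0$, and $f_i(y_i)=y_i(2-y_i)$ on $[0,2]$. Impose $\sum_i y_i=n$ and $y_i+x_i=2$ for all $i$. At a vertex, at most one $y_i$ lies in $(0,2)$. By parity exactly one does, and it equals $1$. Hence there are $n\binom{n-1}{(n-1)/2}$ vertices, all with distinct $y$, whereas (1) equals $n+1$.

In (SP), a vertex with $y_i=1$ costs $0$ if $1\notin K_i^s$ and costs $1$ otherwise. Under Assumption 1, each of the first $n$ iterations therefore adds the breakpoint $1$ to one new coordinate, and iteration $n+1$ stops. Thus (1) is attained.

### 4.3 Arbitrary Subproblem Solutions

A MILP solver or a decomposition scheme may return an optimal solution that is not a vertex. The breakpoints then need not come from a finite list. In the example above, every feasible point solves the first subproblem.

To handle this case, define the *pattern* of $z\in\mathcal X$ as its integer assignment $(y_1,\dots,y_{n_{\mathrm I}})$ together with its support $\{j:z_j>0\}$. Since $\mathcal X$ is bounded, the number $N$ of patterns is finite. Whether a point minimizes a given concave function depends only on its pattern.

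**Lemma 1.** *Let $G:[\ell,u]\times\mathbb R^m\to\mathbb R$ be concave, and let $z,z'\in\mathcal X$ have the same pattern. If $z$ minimizes $G$ over $\mathcal X$, then $G(z')=G(z)$.*

Applying the lemma once to the approximation and once to the true cost shows that the algorithm stops as soon as a pattern repeats.

**Theorem 2.** *For any choice of optimal solutions in step 3, Algorithm 1 returns a global optimum of (SCP) within $N+1$ iterations.*

## 5 Conclusion

The finite convergence theorem for aPWL follows from a count of its possible breakpoints, and this count gives a sharp iteration bound. A count of patterns shows further that the subproblem solver need not return extreme points. Both results assume exact subproblem solutions, and both bound the number of MILPs rather than the time needed to solve them.

## A Appendix

Section A.1 contains the entire proof of the theorem of Brun and Sun. Section A.2 proves the extension.

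### A.1 Proof of the Main Result

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns a global optimum of (SCP) after finitely many iterations. Their number is at most (1).*

*Proof.* The bounded set $\mathcal X$ has finitely many slices, and a polytope has finitely many extreme points, so each $V_i$ is finite.

If iteration $s$ does not stop, then $f_i^s(y_i^s)<f_i(y_i^s)$ for some $i$. The value $y_i^s$ is not in $K_i^s$, where the two functions agree, and it is in $V_i$ by Assumption 1. Step 5 adds this value and removes none, so the nonnegative integer $\sum_j|V_j\setminus K_j^s|$ decreases. Its initial value is $\sum_j|V_j\setminus\{\ell_j,u_j\}|$, which gives the bound (1).

Let $s$ be the final iteration. A concave function lies above its chords, so $F^s\le F$. Using in turn the stopping test, the optimality of $z^s$ for (SP), and this inequality, we obtain

$$
F(z^s)\le F^s(z^s)\le F^s(z)\le F(z)\qquad\text{for all } z\in\mathcal X. \tag{A.1}
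$$

Thus $z^s$ is a global optimum. ∎

### A.2 Proofs for Arbitrary Subproblem Solutions

**Lemma 1.** *Let $G:[\ell,u]\times\mathbb R^m\to\mathbb R$ be concave, and let $z,z'\in\mathcal X$ have the same pattern. If $z$ minimizes $G$ over $\mathcal X$, then $G(z')=G(z)$.*

*Proof.* Put $w=z+\varepsilon(z-z')$. This point satisfies the equations of $\mathcal X$, has the same integer assignment as $z$, and vanishes wherever $z$ does. For small $\varepsilon>0$, its remaining coordinates are positive, so $w\in\mathcal X$. Since $(1+\varepsilon)z=w+\varepsilon z'$, concavity and minimality give

$$
(1+\varepsilon)G(z)\ge G(w)+\varepsilon G(z')\ge G(z)+\varepsilon G(z').
$$

Hence $G(z')\le G(z)$, and minimality gives equality. ∎

**Theorem 2.** *For any choice of optimal solutions in step 3, Algorithm 1 returns a global optimum of (SCP) within $N+1$ iterations.*

*Proof.* Consider iterations $s<t$. Successive chords of $f_i$ have nonincreasing slopes, so $f_i^t$ is concave. It agrees with $f_i$ on $K_i^s\subseteq K_i^t$, so the pieces of $f_i^s$ are chords of $f_i^t$. Therefore $f_i^s\le f_i^t\le f_i$. For each $i$, either $f_i^s(y_i^s)=f_i(y_i^s)$ or step 5 made $y_i^s$ a breakpoint. In both cases,

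$$
f_i^t(y_i^s)=f_i(y_i^s). \tag{A.2}
$$

Now suppose that $z^s$ and $z^t$ have the same pattern. By (A.2) and Lemma 1 applied to $F^t$ at its minimizer $z^t$,

$$
F(z^s)=F^t(z^s)=F^t(z^t)\le F^t(z)\le F(z)\qquad\text{for all } z\in\mathcal X.
$$

Thus $z^s$ minimizes $F$, and Lemma 1 applied to $F$ gives

$$
F(z^t)=F(z^s)=F^t(z^t).
$$

The nonnegative gaps $f_i(y_i^t)-f_i^t(y_i^t)$ therefore sum to zero. Each one vanishes, so iteration $t$ stops.

Any $N+1$ iterates include two with the same pattern, so there are at most $N+1$ iterations. The returned point is globally optimal by (A.1), whose derivation does not use Assumption 1. ∎

Finally, (A.2) shows that $y^t=y^s$ forces iteration $t$ to stop. Under Assumption 1, this recovers the iteration bound in the proof of Brun and Sun: one plus the number of distinct vectors $y$ among the vertices.
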